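\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\edge}{\mathrm{edge}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof of the Boosting Theorem for Aligned BDDs\\
and Its Application to Linear Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aligned binary decision diagram (ABDD) tests a single hypothesis in each layer. Tang, Hatano and Takimoto showed that their boosting algorithm turns hypotheses of edge $\gamma$ into an ABDD with training error at most $\varepsilon$ and size $O(\gamma^{-4}\ln\frac1\varepsilon\,(\ln\frac1\varepsilon+\ln\frac1\gamma))$. Their proof applies a decision tree lemma at every node, combines the local gains by Jensen's inequality, and then invokes a merging lemma.

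We give a short proof for the same algorithm that imports no result on boosting. The weights that the algorithm gives to the two labels at a node have the same product at every node. Because of this, one use of the Cauchy--Schwarz inequality handles a whole layer, with the sharp constant. The same inequality gives size $O(\gamma^{-3}\ln^2\frac1\varepsilon)$ under a simpler merging rule.
\end{abstract}

\noindent\textbf{Keywords:} Binary decision diagram $\cdot$ Boosting $\cdot$ Linear threshold function.

\section{Introduction}

Decision diagrams allow tools for Boolean functions to be used on learned classifiers. For instance, a binary neural network can be verified by first compiling each of its threshold units into a diagram~\cite{shi}. The cost of doing so depends on how small the diagrams are.

For this purpose, Tang, Hatano and Takimoto~\cite{tht} introduced ABDD Boosting. Like the algorithm of Mansour and McAllester~\cite{mm}, it alternately splits and merges the nodes of the bottom layer, but all nodes of a layer must share one hypothesis. Their main theorem~\cite[Theorem~4]{tht} bounds the error, the size and the running time. The difficulty is to show that the shared hypothesis makes progress, although it may be useless at many nodes. Their proof defines a separate edge at each node, converts it to a local entropy decrease by a lemma of Takimoto and Maruoka~\cite{tm}, and relates a weighted mean of the squared local edges to the global edge by Jensen's inequality.

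We show that the passage through local edges can be dropped. Under the distribution that the algorithm already uses, the ratio of the entropies after and before a split is exactly
\[
2\sum_v\sqrt{r_vw_v},
\]
where $r_v$ and $w_v$ are the weights of the examples at the new node $v$ on which the hypothesis is right and wrong. The edge determines $\sum_v r_v$ and $\sum_v w_v$, so Cauchy--Schwarz bounds the ratio by $\sqrt{1-\gamma^2}$. This one step replaces both the decision tree lemma and the aggregation argument (Table~\ref{tab}). What remains is a short estimate for merging, due to~\cite{mm}, and a count of layers. We prove both in full.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Step & \cite{tht} & This paper\\ \hline
Splitting one node & lemma cited from \cite{tm} & not needed\\ \hline
Splitting a layer & local edges and Jensen & one Cauchy--Schwarz\\ \hline
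Resulting factor & $1-\gamma^2/2$ & $\sqrt{1-\gamma^2}$ (sharp)\\ \hline
Nets and merging & cited from \cite{mm} & written out\\ \hline
\end{tabular}
\end{table}

Section~2 fixes notation. Section~3 states the algorithm and the results, Section~4 applies them to threshold functions, and Section~5 concludes. The proofs are in the Appendix, where A.1 and A.2 prove the main theorem.

\paragraph{Related work}
Kearns and Mansour~\cite{km} analyzed decision tree learning as boosting with the index $2\sqrt{q(1-q)}$. The node-by-node approach continues in \cite{tm,mm,ks,tht}, and \cite{tht} contains the only earlier analysis of ABDD Boosting that we know. Our tools are classical. Schapire and Singer~\cite{ss} observed that this index is the minimum of AdaBoost's exponential loss on a partition, attained at half the log-odds. The weights in (\ref{eq:weights}) below are the exponential weights at that minimum. Our Cauchy--Schwarz step is the one behind Le Cam's inequality between Hellinger affinity and total variation~\cite{lecam}. Our contribution is to notice that the distribution of \cite{tht} has this form, so that the step applies to an entire layer.

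If any ABDD of the stated size will do, one can also take Freund's majority vote of $O(\gamma^{-2}\ln\frac1\varepsilon)$ hypotheses~\cite{freund} and evaluate it with a counter of quadratic size. That argument rests on another boosting theorem and says nothing about the algorithm of \cite{tht}. Finally, our variant in Theorem~\ref{thm:round} borrows two devices that Long and Servedio~\cite{ls05,ls08} used for unaligned diagrams: stopping early at some nodes, and rounding to a grid whose spacing follows the edge.

\section{Preliminaries}

\subsection{Definition of ABDD}
Let $\calH$ be a set of hypotheses $h:\{-1,1\}^n\to\{-1,1\}$. A binary decision diagram $T$ over $\calH$ is a rooted directed acyclic graph with two leaves, labeled $-1$ and $1$. Every other node tests some $h\in\calH$ and has one outgoing edge for each value of $h$. An instance $x$ follows these edges from the root to a leaf, whose label is $h_T(x)$. The diagram is \emph{aligned} (an ABDD) if internal nodes of equal depth test the same hypothesis. Its size is its number of nodes.

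A diagram under construction also has a \emph{frontier} $N(T)$, consisting of the bottom-layer nodes that have no test yet. On output, each frontier node is identified with the leaf of the majority label among the examples reaching it.

\subsection{Nets}
Let $G(q)=2\sqrt{q(1-q)}$ for $q\in[0,1]$.

\begin{myDef}[\cite{mm}]\label{def:net}
For $\delta,\eta\in(0,1)$, a $(\delta,\eta)$-net is a division of $[0,1]$ into intervals such that $G(q')\le\max\{\delta,(1+\eta)G(q)\}$ whenever $q$ and $q'$ lie in the same interval.
\end{myDef}

To obtain one, cut $[0,1]$ at all points $q$ with $G(q)=\delta(1+\eta)^j<1$ for an integer $j\ge0$. Since $G$ increases up to $G(1/2)=1$ and then decreases, $G\le\delta$ on the two outer intervals, and $G$ varies by a factor of at most $1+\eta$ on every other interval. The number of intervals is
\begin{equation}\label{eq:net}
2\left\lceil\frac{\ln(1/\delta)}{\ln(1+\eta)}\right\rceil+1
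=O\!\left(\frac1\eta\ln\frac1\delta\right).
\end{equation}
Our error and size bounds hold for any nets of this order of length. As usual, logarithms inside $O(\cdot)$ are read as being at least $1$.

\section{Boosting}

\subsection{Problem Setting}
We are given $\varepsilon\in(0,1)$ and a sample $S$ of $m$ instances labeled by $f:\{-1,1\}^n\to\{-1,1\}$. Repetitions are allowed, and $U$ is the uniform distribution on $S$. We assume that both labels occur, since otherwise a leaf suffices. The edge of $h$ under a distribution $d$ is $\edge_d(h)=\sum_x d(x)f(x)h(x)$. We call $d$ \emph{balanced} if each label has probability $1/2$.

\begin{myDef}[Weak Hypothesis Assumption]
Let $0<\gamma\le1$. The set $\calH$ satisfies $\gamma$-WHA if every distribution $d$ admits an $h\in\calH$ with $\edge_d(h)\ge\gamma$. It satisfies \emph{balanced} $\gamma$-WHA if every balanced $d$ does.
\end{myDef}

The first condition is assumed in \cite{tht}. We use only the second, which is weaker.

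For a node $u$, let $a_u$ and $b_u$ be the numbers of positive and negative examples reaching $u$, divided by $m$. Put $p_u=a_u+b_u$ and $q_u=a_u/p_u$. The \emph{entropy} of $T$, written $H_U(f|T)$ in \cite{tht}, is
\[
H(T)=\sum_{u\in N(T)}p_uG(q_u)=2\sum_{u\in N(T)}\sqrt{a_ub_u}\le1,
\]
where a node with $p_u=0$ contributes $0$.

In running times, operations on real numbers have unit cost. The algorithm maximizes over $\calH$, so a time bound needs a convention on $\calH$, which \cite{tht} leaves implicit. We assume that a hypothesis can be evaluated in time $\poly(n)$, and that one of maximum edge can be found in time $\poly(n)$ per weighted instance. This holds for the literals used in \cite{tht}, and it plays no role in the error and size bounds.

\subsection{The Boosting Algorithm}
Algorithm~\ref{alg} restates Algorithms~1 and~2 of \cite{tht}. Every frontier node of $T_k$ is reached by both labels, so $\hat d$ is a well-defined balanced distribution. Each iteration adds one layer with one test, so the output is aligned.

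\begin{algorithm}[h]
\caption{ABDD Boosting \cite{tht}}\label{alg}
\textbf{Input:} $S$, $\calH$, $\varepsilon$. \qquad \textbf{Output:} an ABDD $T$.
\begin{algorithmic}[1]
\STATE Let $k=1$, and let $T_1$ have the root as its only frontier node.
\REPEAT
\STATE (\textbf{Split}) Define $\hat d$ on $S$ as follows. Give each $u\in N(T_k)$ the mass $p_uG(q_u)/H(T_k)$. Spread half of it evenly over the positive examples at $u$, and half evenly over the negative ones. Examples at the leaves get $0$.
\STATE Choose $h_k\in\calH$ maximizing $\edge_{\hat d}$. Split every frontier node by $h_k$ into two children, which form the frontier of $T_k'$.
\STATE (\textbf{Merge}) Identify each child reached by only one label with the leaf of that label (an empty child with either leaf).
\STATE Put $\lambda=1-H(T_k')/H(T_k)$, $\delta=\lambda H(T_k)/6$ and $\eta=\lambda/3$. Assign each remaining child $v$ to an interval containing $q_v$ in a $(\delta,\eta)$-net, and merge the children assigned to the same interval.
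\STATE Call the result $T_{k+1}$ and increase $k$ by one.
\UNTIL{$H(T_k)<\varepsilon$}
\STATE Output $T=T_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}
Write $\gamma_k=\edge_{\hat d}(h_k)$. The analysis needs one lemma.

\begin{lemma}\label{lem:split}
In every iteration, $H(T_k')\le\sqrt{1-\gamma_k^2}\;H(T_k)$.
\end{lemma}

The factor is sharp: equality holds at the root when $h_1$ errs on the same fraction of each class. The lemma leads directly to the main theorem of \cite{tht}.

\begin{theorem}[{\cite[Theorem 4]{tht}}]\label{thm:main}
Suppose that $\calH$ satisfies $\gamma$-WHA, or just balanced $\gamma$-WHA. Then Algorithm~\ref{alg} runs in time $\poly(1/\gamma,n)\,m$ and returns an ABDD $T$ with $\Pr_U\{h_T(x)\ne f(x)\}<\varepsilon$ and size
\[
O\!\left(\frac{\ln(1/\varepsilon)}{\gamma^4}\Bigl(\ln\frac1\varepsilon+\ln\frac1\gamma\Bigr)\right).
\]
\end{theorem}

If the algorithm may be changed, the nets can be dropped as well, and the diagram bound improves. The next result is not used in the proof of Theorem~\ref{thm:main}. Like Algorithm~\ref{alg}, the variant does not need to know $\gamma$.

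\begin{theorem}\label{thm:round}
Replace lines 5 and 6 of Algorithm~\ref{alg} by the following rule. Identify each child $v$ with $\min(a_v,b_v)\le\varepsilon p_v/2$ with the leaf of its majority label. For every other child, round $s_v=\frac12\ln(a_v/b_v)$ to a nearest multiple of $\gamma_k$, and merge the children with equal rounded values. Then Theorem~\ref{thm:main} holds with size $O(\gamma^{-3}\ln^2(1/\varepsilon))$.
\end{theorem}

\section{ABDD Construction}

Let $f$ be a nonconstant linear threshold function with margin $\rho>0$. This means that $f(x)(w\cdot x+b)\ge\rho$ for all $x\in\{-1,1\}^n$, for some $b$ and some $w$ with $\|w\|_1=1$. Let $\calH$ consist of the $2n$ literals $\pm x_i$.

\begin{lemma}\label{lem:ltf}
The literals satisfy balanced $\rho$-WHA for $f$.
\end{lemma}

This is what the duality argument for \cite[Lemma~5]{tht} establishes. That lemma is stated for all distributions, but balance is necessary. The conjunction of two variables has margin $1/2$, yet every literal has edge $0$ under the uniform distribution on $\{(1,-1),(-1,1)\}$. Since our theorems use only balanced distributions, \cite[Corollary~1]{tht} is unaffected. An error below $2^{-n}$ on the whole cube is zero, which gives the following.

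\begin{corollary}
Let $S$ list each of the $2^n$ instances once, and let $\varepsilon=2^{-n}$. Algorithm~\ref{alg} returns an ABDD computing $f$ of size $O(n\rho^{-4}(n+\ln\frac1\rho))$. With the rule of Theorem~\ref{thm:round}, the size is $O(n^2\rho^{-3})$.
\end{corollary}

These are guarantees for the two boosting algorithms and are not optimal for threshold functions. When $w$ is known, rounding it to multiples of $\rho/n$ and tracking partial sums, as in \cite{shi}, gives an ordered diagram of size $O(n^2/\rho)$.

\section{Conclusion}
The distribution in ABDD Boosting rescales the two labels at each node by reciprocal factors, and such a rescaling leaves each term $\sqrt{a_vb_v}$ of the entropy unchanged. A layer can therefore be analyzed at once, with no lemma about single nodes. This proves the theorem of Tang, Hatano and Takimoto from first principles. We do not know whether the bound of Theorem~\ref{thm:round} is optimal.

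\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Let $H=H(T_k)$, and let $v$ be a child of $u\in N(T_k)$. Each label at $u$ has $\hat d$-mass $\sqrt{a_ub_u}/H$, spread evenly. So the positive and the negative examples at $v$ have masses
\begin{equation}\label{eq:weights}
\frac{a_v}{H}\sqrt{\frac{b_u}{a_u}}
\qquad\text{and}\qquad
\frac{b_v}{H}\sqrt{\frac{a_u}{b_u}}.
\end{equation}
Since $h_k$ is constant at $v$, these are, in some order, the masses $r_v$ and $w_v$ of the examples at $v$ on which $h_k$ is right and wrong. Hence $r_vw_v=a_vb_v/H^2$, and by Cauchy--Schwarz over all children,
\[
\frac{H(T_k')}{H}
=2\sum_v\sqrt{r_vw_v}
\le2\sqrt{\sum_v r_v\sum_v w_v}
=2\sqrt{\frac{1+\gamma_k}{2}\cdot\frac{1-\gamma_k}{2}}
=\sqrt{1-\gamma_k^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
As $\hat d$ is balanced, $\gamma_k\ge\gamma$, and Lemma~\ref{lem:split} gives $\lambda\ge\gamma^2/2$. If a child $v$ is merged into a frontier node $z$, then $q_z$ is a weighted average of points in the interval assigned to $v$. Thus $G(q_z)\le\delta+(1+\eta)G(q_v)$ by Definition~\ref{def:net}. Multiplying by $p_v$ and summing over these children,
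\[
H(T_{k+1})\le\delta+(1+\eta)H(T_k')
=\Bigl(1-\frac\lambda2-\frac{\lambda^2}{3}\Bigr)H(T_k)
\le e^{-\gamma^2/4}H(T_k).
\]
So the algorithm stops after $K\le1+4\gamma^{-2}\ln(1/\varepsilon)$ iterations.

\emph{Error.} Only examples at the final frontier can be misclassified, so the error is $\sum_{u\in N(T)}\min(a_u,b_u)\le H(T)/2<\varepsilon/2$.

\emph{Size.} The first iteration adds at most two nodes. Every later one starts with $H(T_k)\ge\varepsilon$, so $\eta\ge\gamma^2/6$ and $\delta\ge\gamma^2\varepsilon/12$. It adds at most one node per interval, hence at most $W=O(\gamma^{-2}\ln\frac1{\gamma\varepsilon})$ nodes by (\ref{eq:net}). The size is $O(KW)$, as required.

\emph{Time.} Every iteration starts with a frontier node reached by both labels, so $H(T_k)\ge2/m$. The bounds on $K$ and on the net length $W$ therefore also hold with $1/m$ in place of $\varepsilon$. Store the $m_0\le2^n$ distinct instances with their multiplicities, which takes time $O(nm)$. An iteration then costs $m_0\poly(n)+\poly(W)$. We have $m_0\ln m=m_0\ln m_0+m_0\ln(m/m_0)\le(n+1)m$, and every fixed power of $\ln m$ is $O(m)$. So the total is $\poly(1/\gamma,n)\,m$.
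\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}
\begin{proof}
Frontier nodes are still reached by both labels, so Lemma~\ref{lem:split} applies and $\gamma_k\ge\gamma$. Let $z$ be formed from the children $v$ with rounded value $s$. By the AM--GM inequality, $|s_v-s|\le\gamma_k/2$ and $\cosh t\le e^{t^2/2}$,
\[
2\sqrt{a_zb_z}\le a_ze^{-s}+b_ze^{s}
=\sum_v2\sqrt{a_vb_v}\,\cosh(s_v-s)
\le e^{\gamma_k^2/8}\sum_v2\sqrt{a_vb_v}.
\]
Summing over $z$ and using Lemma~\ref{lem:split} gives $H(T_{k+1})\le e^{-3\gamma^2/8}H(T_k)$. Hence there are $O(\gamma^{-2}\ln\frac1\varepsilon)$ layers. Every child not sent to a leaf has $|s_v|<\frac12\ln(2/\varepsilon)$, so a layer has at most $2+\gamma^{-1}\ln(2/\varepsilon)$ nodes.

Over the whole run, the children sent to leaves hold disjoint sets of examples, so they contribute error at most $\varepsilon/2$. The final frontier contributes at most $H(T)/2<\varepsilon/2$. The running time is bounded as in A.2.
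\end{proof}

\subsection{Proof of Lemma~\ref{lem:ltf}}
\begin{proof}
If $d$ is balanced, then $\sum_xd(x)f(x)b=0$. Therefore
\[
\rho\le\sum_xd(x)f(x)(w\cdot x+b)=\sum_{i=1}^nw_i\,\edge_d(x_i)\le\max_i|\edge_d(x_i)|,
\]
and the last quantity is the edge of a literal.
\end{proof}

\end{document}
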